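# On Identifiability of Nonnegative Matrix Factorization Under Unknown Column Scaling

Claude

*Autonomous unpublished manuscript*

**Abstract.** This letter asks what the sufficiently scattered condition identifies when the column scaling in which it holds is unknown. For nonnegative matrix factorization (NMF) of rank $r$, the answer changes at half the rank. A $p$-scattered factor is identifiable exactly when $p^2\le\lfloor r/2\rfloor$. Zeros alone also suffice: it is enough that no column support of one factor be covered by $\lfloor r/2\rfloor+1$ others, and this number is optimal. If the other factor may have negative entries, no level of scattering short of separability suffices. The determinant criterion then works under a balance condition whose constant no criterion can improve. Finally, we show that a zero pattern can force some column scaling of a matrix to be sufficiently scattered, whatever its nonzero values.

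## 1. Introduction

NMF represents a data matrix $X\in\mathbb R^{M\times N}$ as $X=WH^\top$, where $W\in\mathbb R^{M\times r}$, $H\in\mathbb R^{N\times r}$, and one or both factors are nonnegative. The factors are usually read as sources, spectra or topics. Such a reading requires that $X$ determine them up to permutation and scaling of their columns.

Early guarantees relied on separability [2]. The weaker *sufficiently scattered* condition [3] now underlies the theory of volume-based criteria [4–6, 8, 9]. Fu, Huang and Sidiropoulos [1] proposed a particularly general version. They normalize the columns of $H$ to sum to one, which the model always permits, and conclude that a sufficiently scattered $H$ and a full-rank $W$ are enough.

Rescaling the columns preserves the model, but it need not preserve scattering. The proof in [1] covers factors that are sufficiently scattered *after* normalization. Without that qualification the conclusion is false, and no other criterion can restore it.

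In this letter, we determine what remains true when the scaling is unknown. We obtain exact thresholds for nonnegative and for signed $W$. We also obtain an identifiability condition that involves only the positions of the zeros of $H$. It needs no pure rows, genericity or normalization, and it covers matrices that no column scaling makes sufficiently scattered.

## 2. Background

Throughout, $r\ge3$ and $\operatorname{rank}X=r$. A *factorization* is a pair $(W,H)$ with $r$ columns each, $H\ge0$ and $X=WH^\top$. It is an *NMF* if also $W\ge0$. We write $\|\cdot\|$ for the Euclidean norm, $\circ$ for the entrywise product, and $\mathbf 1_S$ for the indicator of $S\subseteq[r]$. The cone generated by the rows of $H$ is $\mathcal K(H)$, and its dual is
$$\mathcal Q(H)=\{a:Ha\ge0\}.$$

**Definition 1 (Identifiability).** Two factorizations are *equivalent* if $H'=H\Pi D$ and $W'=W\Pi D^{-1}$, with $\Pi$ a permutation matrix and $D$ positive diagonal. A class of factorizations is *identifiable* if any two members with the same product are equivalent.

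If a class is not identifiable, no criterion can recover all of its members from $X$.

**Definition 2 (Scattering).** $H$ is *sufficiently scattered* if every $a\in\mathcal Q(H)$ satisfies $\mathbf 1^\top a\ge\|a\|$, with equality only for multiples of coordinate vectors. For $1\le p\le\sqrt{r-1}$, it is *$p$-scattered* if
$$\mathcal K(H)\supseteq\mathcal C_p:=\{x\ge0:\mathbf 1^\top x\ge p\|x\|\}.$$

The first notion is the dual form of the definition in [1]. The second is the expanded condition of [7, 8], which is equivalent to the uniform purity of [5]. The case $p=1$ is separability. A matrix is sufficiently scattered if and only if it is $p$-scattered for some $p<\sqrt{r-1}$ [8, Sec. 2.2].

The criterion of [1] is
$$\min_{W,H}\ \det(W^\top W)\quad\text{s.t.}\quad X=WH^\top,\quad H^\top\mathbf 1=\mathbf 1,\quad H\ge0.\tag{1}$$

**Fact 1 ([1]).** *If $(W,H)$ is feasible for (1) and $H$ is sufficiently scattered, then $(W,H)$ is the unique optimum up to permutation.*

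Indeed, any feasible competitor is $HA$, where the columns $a_j$ of $A$ lie in $\mathcal Q(H)$ and sum to one. Hence $|\det A|\le\prod_j\|a_j\|\le1$, with equality only for permutations, and the objective is multiplied by $|\det A|^{-2}$.

Other normalizations also single out a scaling. Normalizing the data columns, or imposing $W^\top\mathbf 1=\mathbf 1$ [6], multiplies each column of $H$ by the corresponding column sum of $W$. The next notion, from group testing [14], is unaffected by any scaling.

**Definition 3 (Disjunctness).** $H$ is *$m$-disjunct* if, for every $T\subseteq[r]$ with $|T|\le m$ and every $j\notin T$, some row is zero on $T$ and positive at $j$. We write $\delta(H)$ for the largest such $m\le r-1$.

Separability is the case $\delta(H)=r-1$. At the other end, $\delta(H)\ge1$ is the subset separability of Ge and Zou [10], whose recovery guarantee needs further geometric assumptions on the data. Cohen and Gillis [11] identify sparse factors, but every row must be sparse and certain rows must be in general position. Krone and Kubjas [12] give necessary conditions on the zero patterns of infinitesimally rigid NMFs. For matrices, the recent support-based criterion of Wang and Yuan [13] reduces to separability of both factors.

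This leaves a natural question. Since the model defines $H$ only up to column scaling, how much scattering, or which zeros, make it identifiable when no scaling is singled out?

## 3. Main Results

Our first result answers the question for nonnegative $W$.

**Theorem 1.** *Two NMFs $(W,H)$ and $(W',H')$ of $X$ are equivalent if either*

*(a) $\delta(H)>r/2$ and $\delta(H')>r/2$; or*

*(b) $H$ is $p$-scattered, $H'$ is $p'$-scattered, and $\lceil p^2\rceil+\lceil p'^2\rceil\le r$.*

*Both bounds are exact for every $r$. Some $X$ has inequivalent NMFs with $\delta(H),\delta(H')\ge\lfloor r/2\rfloor$. For all $p,p'\in[1,\sqrt{r-1}]$ with $\lceil p^2\rceil+\lceil p'^2\rceil>r$, some $X$ has inequivalent NMFs with $H$ $p$-scattered and $H'$ $p'$-scattered.*

Thus the criterion
$$\max_{W,H\ge0}\ \delta(H)\quad\text{s.t.}\quad X=WH^\top\tag{2}$$
recovers every ground truth with $\delta(H)>r/2$. For $r\ge5$, for example, it suffices that each pair of columns be the support of some row. The values in these rows, and all remaining rows, are arbitrary.

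Part (b) shows that $p$-scattered NMFs are identifiable if and only if $p^2\le\lfloor r/2\rfloor$. Knowing the normalization extends this range to $p^2<r-1$. As with volume minimization, the uniqueness is relative to a criterion: $X$ may have other NMFs that fail the condition.

The second result concerns the setting of [1], where $W$ may have negative entries. We measure the balance of the column sums by
$$\rho(H)=\|H^\top\mathbf 1\|_1/\|H^\top\mathbf 1\|\in[1,\sqrt r].$$

**Theorem 2.** *(a) If $X=WH^\top$ with $H$ $p$-scattered and $\rho(H)>2p$, then (1) recovers $(W,H)$ up to equivalence.*

*(b) For every $p\in(1,\sqrt{r-1}]$, some $X$ has two inequivalent factorizations whose factors $H,H'$ are both $p$-scattered and $(r-2)$-disjunct, with*
$$\rho(H)=\rho(H')=\frac{2p-1}{\sqrt{1+4(p-1)^2/(r-1)}}.$$

Taking $p$ and then $r$ large shows that the constant $2$ in (a) cannot be lowered for any criterion. In this sense, (1) tolerates as much imbalance as possible. Table 1 compares the conditions.

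**Table 1.** Identifiability with $W$ of full column rank.

| Scaling information | $W$ | $H$ | Identifiable |
|---|---|---|---|
| $H\mathbf 1=\mathbf 1$ or $H^\top\mathbf 1=\mathbf 1$ | signed | $p$-scattered | if $p^2<r-1$ [1, 4, 5] |
| $\rho(H)>2p$ | signed | $p$-scattered | yes |
| none | nonnegative | $p$-scattered | iff $p^2\le\lfloor r/2\rfloor$ |
| none | nonnegative | $m$-disjunct | iff $m>r/2$ |
| none | signed | $p$-scattered | iff $p=1$ |
| none | signed | $m$-disjunct | iff $m=r-1$ |

The third result relates the two kinds of condition. As in the Sinkhorn–Knopp theorem [16], a zero pattern guarantees that a good scaling exists.

**Theorem 3.** *There is an absolute constant $c>0$ such that the following holds.*

*(a) If $\delta(H)\ge r-k$ with $1\le k<cr$, then for some positive diagonal $D$, the matrix $HD$ is $p$-scattered with $p^2=r-cr/k$. In particular, $HD$ is sufficiently scattered.*

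*(b) If $r=(k-1)(2d+1)$ with integers $k\ge2$ and $d\ge1$, then some $H$ with $\delta(H)\ge r-k$ has no $\sqrt{r-d}$-scattered column scaling.*

So the margin $r/k$ has the optimal order. Taking $d=1$ gives matrices with $\delta(H)\ge 2r/3-1$ that are not sufficiently scattered in any scaling. Theorem 1(a) still identifies them when $r\ge9$.

## 4. Proofs

### 4.1 Proof of Theorem 1

We examine minimal linear relations between the two factors. Counting the terms on each side of such a relation is a classical idea behind the uniqueness of stacked triangulations; see [15]. Part (a) needs a further step, because disjunctness prescribes no values. We begin with two lemmas.

**Lemma 1.** *If $a\in\mathcal Q(H)$ has a negative entry, then it has at least $\delta(H)+1$ positive entries.*

*Proof.* Otherwise some row of $H$ vanishes wherever $a$ is positive, and is positive at a negative entry of $a$. Its inner product with $a$ is negative. ∎

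**Lemma 2.** *Let $H$ be $p$-scattered and $p^2\le|S|\le r-1$. Then $\mathbf 1_S\in\mathcal K(H)$, and every $a\in\mathcal Q(H)$ with $\mathbf 1_S^\top a=0$ vanishes on $S$.*

*Proof.* Clearly $\mathbf 1_S\in\mathcal C_p$. Fix $l\in S$ and $i\notin S$, and put $x=\mathbf 1_S+\varepsilon e_l+\varepsilon^2e_i$. Then
$$(\mathbf 1^\top x)^2-|S|\,\|x\|^2=(|S|+1)\varepsilon^2+O(\varepsilon^3).$$
Hence $x\in\mathcal C_p$ for small $\varepsilon$ of either sign. Now $0\le a^\top x=\varepsilon a_l+\varepsilon^2a_i$ forces $a_l=0$. ∎

**Uniqueness.** Both $H$ and $H'$ have full column rank, and their ranges equal the row space of $X$. Thus $H'=HA$, where $A$ is invertible with columns $a_j\in\mathcal Q(H)$.

The pointed polyhedral cone
$$\{(u,v)\ge0:Hu=H'v\}$$
contains the strictly positive point $(W^\top\mathbf 1,W'^\top\mathbf 1)$. Therefore every coordinate is positive on some extreme ray.

Let $(u,v)$ span an extreme ray. Let $I,J$ be the supports of $u,v$, and let $s,t\ge1$ be their sizes. It suffices to prove $s=t=1$. Each column of $H$ is then a positive multiple of a column of $H'$, and equivalence follows from full rank.

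By extremality, $Hu=H'v$ is, up to scale, the only linear relation among the $s+t$ columns involved. Otherwise we could add and subtract a small multiple of another relation. Writing $V=\operatorname{span}\{a_j:j\in J\}$, and $\mathbb R^I$ for the vectors supported on $I$, we obtain
$$s+t\le r+1,\qquad \dim(V\cap\mathbb R^I)=1.\tag{3}$$
If row $n$ of $H$ vanishes on $I$, then $(H'v)_n=0$. By nonnegativity, $H'_{nj}=0$ for all $j\in J$. That is,
$$\text{every row of $H$ that vanishes on $I$ is orthogonal to $V$.}\tag{4}$$

*Part (a).* By symmetry assume $s\le t$, and suppose $t\ge2$. By (3), setting the coordinates in $I$ to zero maps $V$ onto a space of dimension $t-1$. Imposing $t-2$ further zeros gives a nonzero vector $b$ in that space with at most $r-s-t+2$ nonzero entries. After a change of sign, at most half of these are positive. In particular, $b$ has a negative entry.

By (4), $b$ is orthogonal to all rows that vanish on $I$. Hence $b+L\mathbf 1_I\in\mathcal Q(H)$ for large $L$. This vector has a negative entry and at most
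$$s+\frac{r-s-t+2}{2}\le\frac r2+1<\delta(H)+1$$
positive entries, contradicting Lemma 1. Thus $s=t=1$.

*Part (b).* Put $k=\lceil p^2\rceil$ and $k'=\lceil p'^2\rceil$. Suppose $s\le r-k$, and let $S=[r]\setminus I$. By Lemma 2, $\mathbf 1_S$ is a positive combination of rows of $H$, and these rows must vanish on $I$. By (4), $\mathbf 1_S^\top a_j=0$ for $j\in J$. Lemma 2 now gives $V\subseteq\mathbb R^I$, so $t=1$ by (3). Together with the symmetric argument, this proves
$$s\le r-k\ \Rightarrow\ t=1,\qquad t\le r-k'\ \Rightarrow\ s=1.$$
If both premises failed, then $s+t\ge2r-k-k'+2\ge r+2$, contrary to (3). Since $k,k'\le r-1$, each conclusion implies the other premise. Thus $s=t=1$.

**Sharpness.** Let $s,t\ge2$ with $s+t=r+1$, and index the data points by $[s]\times[t]$. Let $f_i$ indicate the points with first coordinate $i$, and $g_j$ those with second coordinate $j$. The only relation among these vectors is $\sum_i f_i=\sum_j g_j$, and both sums equal $\mathbf 1$. For $L>0$, put
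$$H=[g_1,\dots,g_t,Lf_1,\dots,Lf_{s-1}],\qquad H'=[f_1,\dots,f_s,Lg_1,\dots,Lg_{t-1}].\tag{5}$$
Let $X$ have the $r$ independent rows $\mathbf 1,f_1,\dots,f_{s-1},g_1,\dots,g_{t-1}$. Each is a nonnegative combination of the columns of either matrix, so we obtain two NMFs. They are inequivalent because no column of $H'$ is proportional to $g_t$.

The rows of $H$ are $(e_j,0)$ and $(e_j,Le_i)$. Consequently $\delta(H)=t-1$, and
$$\mathcal K(H)=\{(y,z)\in\mathbb R^t_+\times\mathbb R^{s-1}_+:\mathbf 1^\top z\le L\,\mathbf 1^\top y\}.$$
Every $(y,z)\in\mathcal C_p$ satisfies $\mathbf 1^\top y+\mathbf 1^\top z\ge p\,\mathbf 1^\top z/\sqrt{s-1}$. So $H$ is $p$-scattered whenever
$$p^2>s-1\quad\text{and}\quad L\ge\bigl(p/\sqrt{s-1}-1\bigr)^{-1}.\tag{6}$$
The same statements hold for $H'$ with $s$ and $t$ exchanged.

For (b), take $s=\lceil p^2\rceil$, $t=r+1-s\le\lceil p'^2\rceil$, and $L$ large. Here $s,t\ge2$ because both ceilings are at most $r-1$ and their sum exceeds $r$. For (a) with $r$ odd, take $s=t=(r+1)/2$.

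For (a) with $r$ even, let the rows of $H$ be the indicators of all $r/2$-subsets of $[r]$. This matrix has rank $r$ and is $r/2$-disjunct. Put
$$A=\tfrac2r\mathbf 1\mathbf 1^\top-I_r,\qquad W=\mathbf 1\mathbf 1^\top+I_r.$$
The matrix $A$ is orthogonal, $WA=(1+2/r)\mathbf 1\mathbf 1^\top-I_r\ge0$, and $HA$ replaces each subset by its complement. Hence $(W,H)$ and $(WA,HA)$ are inequivalent NMFs of the same matrix, both $r/2$-disjunct. **Q.E.D.**

We remark that uniqueness used the signs of $W$ and $W'$ only once. It is enough to have one vector $y$ with $W^\top y>0$ and $W'^\top y>0$.

### 4.2 Proof of Theorem 2

*Part (a).* Let $\mu=H^\top\mathbf 1/\|H^\top\mathbf 1\|$ and $\rho=\mathbf 1^\top\mu>2p\ge2$. By Fact 1, it suffices to show that $H\operatorname{diag}(\mu)^{-1}$ is sufficiently scattered.

Take $x\in\mathcal C_{\sqrt{r-1}}$ with $\mathbf 1^\top x=r$, and write $x=\mathbf 1+z$. Then $\mathbf 1^\top z=0$ and $\|z\|^2\le r/(r-1)$. The positive and negative parts $z_+,z_-$ have equal sums, and each has at most $r-1$ nonzero entries. Therefore $\|z_\mp\|^2\ge\|z_\pm\|^2/(r-1)$, which gives $\|z_\pm\|\le1$.

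Put $\alpha=\mu^\top z_+\in[0,1]$. Since $0\le x\le\mathbf 1+z_+$ and $\mu^\top z_-\le1$,
$$\frac{\mathbf 1^\top(\mu\circ x)}{\|\mu\circ x\|}\ge\frac{\rho-1+\alpha}{1+\alpha}\ge\frac\rho2>p.$$
The middle inequality is $(\rho-2)(1-\alpha)\ge0$.

By compactness, the ratio still exceeds $p$ on $\mathcal C_{p_0}\setminus\{0\}$ for some $p_0<\sqrt{r-1}$. Thus $\mu\circ\mathcal C_{p_0}\subseteq\mathcal C_p\subseteq\mathcal K(H)$. So $H\operatorname{diag}(\mu)^{-1}$ is $p_0$-scattered, as required.

*Part (b).* Take $H$ from (5) with $s=2$, $t=r-1$ and $L=1/(p-1)$. It is $(r-2)$-disjunct, and it is $p$-scattered by (6). Its column sums are $(2,\dots,2,L(r-1))$, which gives the stated value of $\rho$.

Now let $H'$ be $H$ with $Lf_1$ replaced by $Lf_2$. This only permutes the rows, and it preserves the range. Hence both matrices factor $X=H^\top$. The factorizations are inequivalent because no column of $H$ is proportional to $f_2$. **Q.E.D.**

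### 4.3 Proof of Theorem 3

Suppose that every scaling is obstructed by a dual vector. A fixed-point argument finds a scaling at which the obstructions are spread over many coordinates. A random sum of them then has too many negative entries for Lemma 1.

Write $\bar t=\min(t,1)$, applied entrywise to vectors, and let $\psi(t)=t^2-24t$.

**Lemma 3.** *Let $\tau\ge24$. Suppose finitely many numbers $t_a\ge-\tau$ and $\lambda_a\ge0$ satisfy*
$$\sum_a\lambda_a\bar t_a^{\,2}\le4,\qquad\sum_a\lambda_a\psi(\bar t_a)\ge\tfrac12.$$
*If the $\xi_a$ are independent Poisson variables with means $\lambda_a$, then $\Pr(\sum_a\xi_at_a<0)\ge c_0/\tau^2$ for an absolute constant $c_0>0$.*

*Proof.* The terms with $t_a\ge1$ have total rate at most $4$. With probability at least $e^{-4}$ none occurs, independently of the rest. Deleting them preserves both hypotheses because $\psi(1)<0$. We may therefore assume all $t_a<1$.

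Let $Z=\sum_{t_a\ge-5}\xi_at_a$. Its cumulants $\kappa_n=\sum_{t_a\ge-5}\lambda_at_a^n$ satisfy
$$\kappa_3\le\kappa_2\le4,\qquad|\kappa_n|\le4\cdot5^{n-2}\quad(n\ge2).$$
Also $\kappa_1\le1$, since $\sum_a\lambda_at_a\le1/6$ and $\sum_{t_a<-5}\lambda_a|t_a|\le4/5$.

Suppose first that the terms with $t_a<-5$ contribute at least $1/4$ to $\sum_a\lambda_a\psi(t_a)$. Since $\psi(t_a)\le2\tau^2$, their total rate is at least $1/(8\tau^2)$. One of them thus occurs with probability at least $1/(16\tau^2)$. Independently, Chebyshev's inequality gives $\Pr(Z<5)\ge3/4$. Together these events make the sum negative.

Otherwise $\kappa_2-24\kappa_1\ge1/4$. The sum is at most $Z$, so it suffices to bound $\Pr(Z<0)$ below by a constant. If $\kappa_1<-4$, Chebyshev's inequality does so. In the remaining case $-4\le\kappa_1\le1/6$, and $f(z)=-z(z-1)^2$ satisfies
$$\mathbb Ef(Z)=2\kappa_2-\kappa_3-3\kappa_1\kappa_2-\kappa_1(1-\kappa_1)^2\ \ge\ \frac{\kappa_2}2-\kappa_1\ \ge\ \frac1{96}.$$
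The first six cumulants are bounded by absolute constants, and hence so is $\mathbb Ef(Z)^2$. As $f\le0$ on $[0,\infty)$, Cauchy–Schwarz gives $\Pr(Z<0)\ge(\mathbb Ef(Z))^2/\mathbb Ef(Z)^2$. ∎

*Part (a).* Put $q^2=r-p^2=cr/k>1$ and $\tau=48q$. For small $c$,
$$k+\tau^2\le(1+48^2)cr<r/3.\tag{7}$$
Choose a finite set $\mathcal A$ of vectors, each with a negative entry, that generates $\mathcal Q(H)$ together with $e_1,\dots,e_r$. For $u\in\mathbb R^r$, let $H_u=H\operatorname{diag}(e^{-u})$. Then $\mathcal Q(H_u)$ is generated by the $e_i$ and the vectors $e^u\circ a$, $a\in\mathcal A$.

Suppose that no $H_u$ is $p$-scattered.

*Step 1: weighting the obstructions.* Let $b_a=b_a(u)$ be the positive multiple of $e^u\circ a$ with $\|\bar b_a\|=\tau$. Because $a$ has a negative entry, this norm increases strictly from $0$ to $\infty$ with the multiplier. So $b_a$ is well defined and continuous in $u$.

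For every $u$, some $b_a$ has negative inner product with a point of $\mathcal C_p$, and so does $\bar b_a\le b_a$. On the other hand, any $b$ with $\mathbf 1^\top b\ge q\|b\|$ is nonnegative on $\mathcal C_p$. This follows by comparing angles with $\mathbf 1$, since $\arccos(p/\sqrt r)+\arccos(q/\sqrt r)=\pi/2$. Hence the numbers
$$\chi_a=\max(0,\,q\tau-\mathbf 1^\top\bar b_a)$$
are not all zero.

Define the following continuous functions of $u$:
$$\lambda_a=\frac r{\tau^2}\frac{\chi_a}{\sum_{a'}\chi_{a'}},\qquad G_i=\sum_a\lambda_a\bar b_{a,i}^{\,2},\qquad F_i=\sum_a\lambda_a\psi(\bar b_{a,i}).$$
They satisfy
$$\sum_iG_i=r,\qquad\sum_iF_i\ge\frac r{\tau^2}(\tau^2-24q\tau)=\frac r2.\tag{8}$$

*Step 2: choosing the scaling.* Let $U=\{u\in[-R,R]^r:\mathbf 1^\top u=0\}$. Following [17], apply Brouwer's theorem to $u\mapsto\operatorname{Proj}_U(u-F(u))$. A fixed point satisfies $F(u)^\top(u'-u)\ge0$ for all $u'\in U$. Thus
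$$F_i\ge F_j\quad\text{whenever }u_i<R\text{ and }u_j>-R.\tag{9}$$

Since $\mathbf 1^\top u=0$, at least $r/3$ indices have $u_i\ge-R/2$. Each $b_a$ has fewer than $k$ nonpositive entries by Lemma 1, and at most $\tau^2$ entries that are at least $1$. By (7), some index therefore has both $u_i\ge-R/2$ and $0<b_{a,i}<1$. It follows that
$$|b_{a,j}|\le e^{-R/2}|a_j|/a_i\quad\text{whenever }u_j=-R.$$
The set $\mathcal A$ is finite and $\sum_a\lambda_a$ does not depend on $R$. So for large $R$, we have $F_j<1/2$ whenever $u_j=-R$.

By (8), some $F_j$ is at least $1/2$, and this index must have $u_j>-R$. Then (9) gives $F_i\ge1/2$ for every $i$ with $u_i<R$. There are at least $r/2$ such indices, while (8) allows at most $r/4$ indices with $G_i>4$. Hence at least $r/4$ indices have $F_i\ge1/2$ and $G_i\le4$.

*Step 3: the random sum.* Let $y=\sum_a\xi_ab_a$, with independent Poisson variables $\xi_a$ of means $\lambda_a$. Always $y\in\mathcal Q(H_u)$, so $y$ has fewer than $k$ negative entries by Lemma 1. However, Lemma 3 applies to each index found in Step 2. The expected number of negative entries is therefore at least
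$$\frac r4\cdot\frac{c_0}{\tau^2}=\frac{c_0}{4\cdot48^2\,c}\,k.$$
This exceeds $k$ for small $c$, a contradiction.

*Part (b).* Split $[r]$ into $k-1$ cyclically ordered blocks of size $2d+1$. Let $O(i)$ consist of the $d$ successors of $i$ in its block, and fix $0<\varepsilon<1/r$. For every $i$, and every set $T\not\ni i$ of size at most two that meets $O(i)$, give $H$ the row $e_i+\varepsilon\mathbf 1_T$.

Any $k$-set contains two indices from one block, one of which is among the $d$ successors of the other. Each element of the set therefore lies in a row support contained in the set. This proves $\delta(H)\ge r-k$.

Given $u$, choose $l$ maximizing $u_l$. Let $a$ equal $-1$ at $l$, $1/\varepsilon$ on $O(l)$, and $\varepsilon$ elsewhere. Its inner product with a row $e_i+\varepsilon\mathbf 1_T$ is at least $-1+1$ if $i=l$, and at least $\varepsilon-\varepsilon$ otherwise. Hence $e^u\circ a\in\mathcal Q(H_u)$.

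For $S=[r]\setminus O(l)$, we have $\mathbf 1_S\in\mathcal C_{\sqrt{r-d}}$, but
$$\mathbf 1_S^\top(e^u\circ a)\le e^{u_l}(-1+r\varepsilon)<0.$$
So $H_u$ is not $\sqrt{r-d}$-scattered. **Q.E.D.**

## 5. Validation and Discussion

The effect of normalization can be checked by hand. Consider
$$X=\begin{bmatrix}1&2&0&0\\1&0&1&0\\1&2&1&2\end{bmatrix}
=\begin{bmatrix}0&0&\frac13\\1&0&0\\1&1&0\end{bmatrix}\begin{bmatrix}1&0&1&0\\0&2&0&2\\3&6&0&0\end{bmatrix}
=\begin{bmatrix}1&0&0\\0&0&\frac13\\1&1&0\end{bmatrix}\begin{bmatrix}1&2&0&0\\0&0&1&2\\3&0&3&0\end{bmatrix}.$$
In both NMFs, $\mathcal K(H)=\{x\ge0:x_3\le3(x_1+x_2)\}$. By (6), both factors are $4/3$-scattered and hence sufficiently scattered. After column normalization, the objective of (1) is $576$ for the first and $324$ for the second. The first therefore meets the hypotheses of Theorem 1 in the arXiv text of [1], yet is not recovered.

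At rank three with signed $W$, such ambiguity occurs in every nonseparable, sufficiently scattered instance. The cone $\mathcal K(H)$ then has at least four facets. Let the columns of $A$ be the inward normals of two adjacent facets and of any third facet. Then $\mathcal K(HA)$ contains $e_3$ and has a facet in each coordinate plane.

Scale the first two columns of $HA$ so that its cone contains $(1,1+\eta,0)$ and $(1+\eta,1,0)$ for some $\eta>0$. Then shrink the third column until the cone contains $(1,0,\varepsilon)$ and $(0,1,\varepsilon)$, where $\varepsilon<\eta/(1+\eta)$. A dual vector with a negative entry has, up to symmetry and scale, $a_1=-1$, $a_2\ge1+\eta$ and $a_3\ge1/\varepsilon$. Hence $\mathbf 1^\top a>0$ and
$$(\mathbf 1^\top a)^2-\|a\|^2=2\bigl(a_3(a_2-1)-a_2\bigr)>0.$$
Every such triple of facets thus yields its own sufficiently scattered factorization.

Our results concern exact data, and we do not claim an efficient algorithm for (2). The constant $c$ from our proof is also very small. We do not know whether $\delta(H)\ge2r/3$ already guarantees a sufficiently scattered scaling, which would match Theorem 3(b).

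In summary, a sum-to-one constraint tells a criterion in which scaling to expect scattering. Without that information, the scattering and disjunctness thresholds for NMF both lie at half the rank, and for signed $W$ they collapse to separability. Approximate balance of the column sums restores the guarantee for the determinant criterion.
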